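# Learning subsidies that compete with the optimum in cost-sharing games with independent costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner often has to announce a subsidy before it knows the game to which the subsidy will apply. Balcan, Pozzi and Sharma showed that the best lump-sum subsidy for a distribution over fair cost-sharing games can be estimated from polynomially many samples. This leaves open how good a subsidy fixed in advance can be, and whether a good one can be found efficiently.

We study these questions for *copay* schemes. An agent pays a posted function of the realized cost of the action it picks, and the planner pays the rest, which in our schemes is nearly the whole bill. Suppose that each of $n$ agents has a verifiable menu of at most $f$ actions, and that all action costs and menus are independent. From $O(f\log n)$ sample games we compute, in polynomial time, a copay scheme under which no agent has negative expected value of information. On average over the samples, its worst equilibrium has expected cost at most $(e/(e-1))^{f+o(f)}$ times the expected optimum. The base $e/(e-1)$ is optimal among all subsidy schemes when inspection results stay private. Lump-sum subsidies can lose a factor $\Omega(n^{1-1/f})$ for each fixed $f\ge2$.

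For correlated distributions with polynomially bounded costs and polynomially many possible menus, we learn an $f$-approximation to the best copay scheme, up to a small additive error, in polynomial time.

## 1 Introduction

When commuters share the cost of a bus line, or patients share the cost of a clinic, selfish choices can go wrong in two ways. The agents may settle on an expensive option that nobody wants to leave alone. They may also prefer not to learn the true costs, since the news could drive away the people they share with. A planner can use subsidy against both problems. However, it usually has to write the rules before it knows what the options will cost or who will turn up.

Balcan, Pozzi and Sharma [BPS24] proved that optimal subsidy design is NP-hard for both objectives, and proposed to learn the subsidy from past games. Their sample complexity bounds compare the learned subsidy with the best subsidy of the same form. They do not bound its distance from the social optimum, and they leave the computational side of learning open. We ask whether a planner can efficiently learn a single rule that is close to the optimum of the unseen game and gives nobody a reason to avoid information.

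For independent costs and short menus the answer is yes, but the form of the subsidy matters. A fixed sum for each action can fail badly, however much data is used to choose it. A copay schedule, as used in health insurance, succeeds with very little data.

**Games studied.** We consider the Bayesian fair cost-sharing game of [BPS24]. Each agent picks one action from its menu, and the users of an action split its cost equally. Both costs and menus may be random. Agents may inspect the actions on their own menus for free. Our upper bounds hold no matter who else sees the results. To pay an agent, the planner needs to see only that agent's menu and the bill for the action it picked. We also give a consequence for component maintenance games.

**Summary of contributions.** Let $f$ bound the size of a menu, and put $\gamma=e/(e-1)\approx1.582$.

- **(a)** For independent costs and menus, $O(f\log n)$ samples and polynomial time give a copay scheme with expected Price of Anarchy $\gamma^{f}e^{O(\sqrt{f\log f})}$ (Theorem 4.4). The bound does not depend on the number of agents, the number of actions or the cost distributions. It is polynomial in $f$ if each menu has $O(\log f)$ actions of uncertain cost. The expected Value of Information is non-negative for every agent and every inspection.
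- **(b)** The base $\gamma$ is optimal. If inspection results stay private, then for some independent costs every subsidy scheme loses a factor $\gamma^{f}e^{-O(f^{2/3})}$. This holds even with an unlimited budget and a known prior (Theorem 3.1).
- **(c)** For fixed $f\ge2$, the lump-sum subsidies learned in [BPS24] can lose a factor $\Omega(n^{1-1/f})$, even with i.i.d. costs (Proposition 2.2).
- **(d)** For arbitrary distributions, the best copay scheme can be learned to within a factor $f$ and a small additive error. Time and sample size are polynomial in the size of the game, the largest cost and the number of possible menus (Theorem 4.6).

The algorithm for (a) plants an agent's own costs into each sample game, covers the resulting games, and lets them vote on the agent's action. There are two obstacles. First, the vote must be expressed through prices that each depend on a single cost. We achieve this with an ascending sweep over cost levels. Second, an action is paid for as soon as any one of its many possible users picks it, so a union bound loses a factor $n$. We avoid this loss with a maximal inequality for product spaces (Theorem 4.1), which is the source of the constant $\gamma$.

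### 1.1 Related Work

**Subsidy in cost-sharing games.** Without subsidy, fair cost sharing has Price of Anarchy $n$ and logarithmic Price of Stability [ADK+08]. Buchbinder et al. [BLNO08] use subsidies to improve the equilibria reached by best-response dynamics. The design of sharing rules is studied in [CRV10], and with a prior over the agents in [CLS19]. In these design problems the resource costs are known.

**Value of Information.** Information avoidance in maintenance games was studied in [LBBP21], and subsidy as a remedy in [BPS24]. Copays remove it for a classical reason: information never hurts a lone decision maker in expectation [Bla53]. The difficulty is to remain efficient once the agents' problems are decoupled. The loss from acting on local information has been studied in the worst case [PY91] and under general priors [AEFT12].

**Universal covering.** A universal algorithm for set cover assigns each element to a set before the active elements are known. For known costs and independent elements, logarithmic ratios are due to Grandoni et al. [GGL+13]. Gupta, Kehne and Levin [GKL24] obtain ratio $O(\log mn)$ from one sample, with $m$ sets and no bound on $f$. Censor-Hillel, Dudeja and Giakkoupis [CDG26] obtain a constant ratio for vertex cover with independent random edges. These results are the closest to (a), and none of them allows random costs. Deciding by the probability of membership in a simulated cover is an idea from work on stochastic vertex cover [DDH23, CDG26]. Adamczyk et al. [AGLW17] approximate the best universal assignment for known costs, which is the closest result to (d).

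**Inequalities on product spaces.** Conditioning on a few well-chosen coordinates is central to Bourgain's sharp threshold theorem [Bou99]. The case $p=2$ of Theorem 4.1 follows from the standard Hoeffding decomposition and would give base $2$. To reach base $\gamma$, we combine a sampling argument in the style of Clarkson and Shor [CS89] with a one-sided form of reverse hypercontractivity (compare [MOS13]).

## 2 Notation, setup and motivating examples

A game $G=(c,A)$ has $m$ actions with costs $c_j\in\{0,1,\dots,H\}$ and $n$ agents with menus $A_i\subseteq[m]$. Menus have size at most $f$, where $f\ge2$. An agent with an empty menu is absent. In a joint action $s$, every present agent picks some $s_i\in A_i$. If $n_j(s)$ agents pick $j$, each of them is charged $c_j/n_j(s)$. The social cost and the optimum are
$$\mathrm{cost}(s)=\sum_{j:\,n_j(s)>0}c_j,\qquad \mathsf{OPT}(G)=\min_s\mathrm{cost}(s).$$
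The game is drawn from a distribution $\mathcal D$. We call $\mathcal D$ a *product distribution* if $c_1,\dots,c_m,A_1,\dots,A_n$ are independent.

**Definition 1 (Subsidy scheme).** A scheme $\mathbb S$ pays agent $i$ an amount $\mathrm{subs}_i(s,G)\ge0$. Each agent minimizes its expected charge minus subsidy.

As in [BPS24], the planner counts the agents' subsidized costs plus the subsidy it pays. This sum equals $\mathrm{cost}(s)$.

An *environment* specifies what the agents learn before they choose. Every agent sees its own menu and may inspect any actions on it for free, thereby learning their costs. Everything else is arbitrary. The results may be announced to everyone, as in [BPS24], and there may be further signals. In the *private environment*, an agent sees nothing else except randomness independent of $G$. An *equilibrium* is a Bayes–Nash equilibrium of the whole process, including the decisions to inspect.

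**Definition 2 (Price of Anarchy under subsidy).** The loss $L_{\mathcal D}(\mathbb S)$ is the supremum of $\mathbb E[\mathrm{cost}(s)]$ over all environments and all their equilibria. It is infinite if some environment has no equilibrium. When $\mathbb E[\mathsf{OPT}]>0$, we put
$$\mathrm{PoA}_{\mathcal D}(\mathbb S)=L_{\mathcal D}(\mathbb S)/\mathbb E[\mathsf{OPT}].$$

**Definition 3 (Value of Information).** Fix what the agents know, and consider a further signal. Select an equilibrium of the choice of actions without the signal, and one with it. An agent's *realized* Value of Information is its conditional expected subsidized cost in the first, minus that in the second. Its *expected* Value of Information is the average of this difference over the signal.

**Definition 4 (Copay scheme).** A copay scheme posts, for each agent $i$, menu $A$ and action $j\in A$, a nondecreasing function $\pi_{i,A,j}$ with $0\le\pi_{i,A,j}(x)\le x/n$. An agent who picks $j$ pays $\pi_{i,A_i,j}(c_j)$. The planner pays the rest of its charge.

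We will use copays of a simple form. Fix $0<\eta\le1/n$ and a *scale* $\ell$. This is either the identity or the bit length, given by $\ell(0)=0$ and $\ell(x)=\lfloor\log_2x\rfloor+1$.

**Definition 5 (List scheme).** A *list* for $(i,A)$ is a finite sequence of actions from $A$ in which some action occurs at least $\ell(H)$ times. The *position* $z$ of action $j$ at cost $x$ is the index of the $\ell(x)$-th occurrence of $j$. We put $z=0$ if $x=0$, and $z=\infty$ if there is no such occurrence. A list scheme charges the copay $\eta z/(z+1)$, read as $\eta$ when $z=\infty$.

**Lemma 2.1.** *Under a copay scheme, for every distribution and every environment:*

1. *A strategy profile is an equilibrium if and only if every present agent almost surely picks an action of least realized copay. Such profiles exist.*
2. *The expected Value of Information is non-negative for every agent, signal and selection of equilibria.*
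3. *For a list scheme, the equilibrium social cost is almost surely determined by $G$.*

*Proof.* An agent never pays less than its least realized copay. It can pay exactly that amount by inspecting its whole menu, whatever the others do. This proves the first claim.

With information $\mathcal F$, every best response of agent $i$ has conditional expected cost $v(\mathcal F)=\min_{j\in A_i}\mathbb E[\pi_{i,A_i,j}(c_j)\mid\mathcal F]$. For $\mathcal F\subseteq\mathcal F'$, Jensen's inequality gives $\mathbb E[v(\mathcal F')\mid\mathcal F]\le v(\mathcal F)$. This proves the second claim.

Under a list scheme, an agent with a zero-cost action picks one, which adds nothing to the social cost. Any other present agent has a unique action of least position. This proves the third claim. ∎

The realized Value of Information, which [BPS24] emphasizes, is at least $-\eta$ under a list scheme. It becomes non-negative if each agent also receives $\eta$ conditional on inspection, and $\eta$ can be arbitrarily small.

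### 2.1 Motivating examples for copays

The subsidies learned in [BPS24] are *lump sums* $\sigma\in\mathbb R_{\ge0}^m$, under which the users of action $j$ share $c_j-\sigma_j$. A small sum cannot move the agents when all costs turn out high. A large sum draws them to wasteful actions when all costs turn out low. The next result is proved in Appendix A.

**Proposition 2.2.** *Fix $f\ge2$. There are games with $n$ agents and $f$ actions of i.i.d. cost such that, for every lump-sum subsidy, the worst pure Nash equilibrium with revealed costs has expected cost $\Omega(n^{1-1/f})\cdot\mathbb E[\mathsf{OPT}]$. This holds whether or not the subsidy is capped at the realized cost.*

**Example 1.** In these games every agent has the menu $[f]$. Give every agent the list $1,2,\dots,f,1,2,\dots,f,\dots$ on the bit-length scale. All agents then pick the same action, and it costs at most twice as much as the cheapest one.

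When menus overlap only in part, the lists have to be skewed. An agent should accept an expensive action if many others are likely to need it. How likely this is depends on the costs of the alternatives that they share with the agent. The samples are used to learn this skew.

## 3 Limits of Subsidy Design

We first show how much any scheme must lose. In the construction, an agent whose cheap options have all failed must choose among several shared actions. Almost surely, one of these is needed by many other agents, and the optimum buys it. But agents who see only their own menus also buy many shared actions that few others need.

**Theorem 3.1.** *For every $f\ge64$ there is a product distribution with fixed menus of size $f$ such that, in the private environment, every strategy profile satisfies*
$$\mathbb E[\mathrm{cost}(s)]\ge\gamma^{f}e^{-O(f^{2/3})}\,\mathbb E[\mathsf{OPT}].$$
*Hence every subsidy scheme has $\mathrm{PoA}_{\mathcal D}(\mathbb S)\ge\gamma^{f}e^{-O(f^{2/3})}$.*

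*Proof.* Put
$$u=\lceil f^{2/3}\rceil,\quad k=f-u,\quad \mu=\frac{k}{e-1},\quad \Delta=\frac{2k}{\sqrt u},\quad r=\lceil\mu-\Delta\rceil .$$
Since $u\ge16$, we have $\Delta\le k/2<\mu$. Let $q>f$ be a large prime. There are two kinds of actions.

- A *point* of $\mathbb F_q^2$ *fails* with probability $\mu/q$, independently of the others. It costs $H=\lceil(q^2/\mu)^k\rceil$ if it fails, and $0$ otherwise.
- A *curve* is the graph of a polynomial of degree $k$ with leading coefficient in $\{1,\dots,u\}$. There are $uq^k$ curves, each of cost $1$.

There is one agent for each set $S$ of $k$ points with distinct first coordinates, so $n=\binom qk q^k$. By interpolation, exactly $u$ curves contain $S$. Any two of them meet only in $S$, since their difference has degree $k$. The agent's menu consists of its $k$ points and these $u$ curves. Call the agent *stranded* if all its points fail.

Let $Z\sim\mathrm{Bin}(q,\mu/q)$ and $Z'\sim\mathrm{Bin}(q-k,\mu/q)$, and put $P=\Pr[Z=k]$.

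*Every strategy profile costs at least $q^kP$ in expectation.* Condition on all randomness that is independent of the game. Each agent then picks one fixed action whenever it is stranded. If some agent picks a point, the expected cost is at least $H(\mu/q)^k\ge q^k$.

Otherwise every agent $S$ picks a curve $C(S)$. Consider the event that the failed points on $C(S)$ are exactly those of $S$. It has probability $P/\binom qk$, and it forces $C(S)$ to be used. For agents who pick the same curve, these events are disjoint. The expected cost is therefore at least $nP/\binom qk=q^kP$.

*The optimum is much smaller.* Buy every curve with at least $k+r$ failed points. Then buy one curve for each stranded agent who is still unserved. All other agents use a free point. Outside $S$, the curves through $S$ are disjoint, so
$$\mathbb E[\mathsf{OPT}]\le uq^k\Pr[Z\ge k+r]+n(\mu/q)^k\Pr[Z'<r]^u.$$
Divide by $q^kP$ and let $q\to\infty$. With $Y\sim\mathrm{Poisson}(\mu)$, the right side tends to
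$$u\sum_{t\ge r}\frac{\mu^tk!}{(k+t)!}+e^{\mu}\Pr[Y<r]^u. \tag{1}$$

The Poisson tail bound gives $\Pr[Y<r]\le e^{-\Delta^2/(2\mu)}$. So the second term of (1) is at most $e^{\mu-2(e-1)k}\le\gamma^{-k}$.

In the sum, consecutive terms have ratio at most $\mu/k<2/3$, so the sum is at most three times its first term. The function $x\mapsto\ln((k+x)/\mu)$ is positive and increasing for $x\ge0$. On $[0,\mu]$ it is at most $1$, and its integral is $k-k\ln(e-1)=k\ln\gamma$. Therefore
$$\ln\frac{(k+r)!}{\mu^rk!}=\sum_{t=1}^r\ln\frac{k+t}{\mu}\ge\int_0^{\mu-\Delta}\ln\frac{k+x}{\mu}\,dx\ge k\ln\gamma-\Delta .$$
Thus (1) is at most $(3ue^\Delta+1)\gamma^{-k}$. For large $q$, every strategy profile loses a factor of at least $\gamma^k/(4ue^\Delta)=\gamma^fe^{-O(f^{2/3})}$. ∎

A bound that depends only on $f$ requires independence. For copay schemes it also requires data.

**Proposition 3.2.** *Let $f=2$, let all costs be $1$, and let $n=\binom m2$.*

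1. *For some correlated distribution, every subsidy scheme has Price of Anarchy at least $(m-1)/2$.*
2. *For every random copay scheme chosen without knowledge of $\mathcal D$, some product distribution gives expected Price of Anarchy at least $(m-1)/2$.*

*Proof.* Take one agent for each pair of actions. In the game $G_v$, an agent is present, with its pair as its menu, exactly when the pair contains $v$. Then $\mathsf{OPT}(G_v)=1$.

In the private environment, agent $\{v,w\}$ cannot distinguish $G_v$ from $G_w$. So for uniformly random $v$, on average $(m-1)/2$ present agents do not pick $v$. These agents pick distinct actions, which proves the first claim.

For the second, let the agents minimize their copays and break ties by index. These strategies do not depend on $v$, so the same count applies to some $G_v$. A point mass is a product distribution. ∎

**Remark 1.** A large outlay can be unavoidable even in a known game. Following [ADK+08], let agent $i$ choose between a common action of cost $1$ and a private action of cost $\delta/i$. Here $\delta\in(0,1)$ is rational, so the costs can be rescaled to integers. Under any scheme, agent $i$ pays at most $\delta/i$ in a pure equilibrium. If the common action is unused, the social cost is at least $\delta\ln n$. If it has $k$ users, they pay at most $\sum_{i\le k}\min\{1/k,\delta/i\}\le\delta\ln(e/\delta)$ in total. So for small $\delta$ and large $n$, a pure equilibrium within a constant factor of optimal needs a subsidy of nearly $\mathsf{OPT}$.

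## 4 Data-driven copays in repeated games

The planner now receives independent samples $G^1,\dots,G^N$ from $\mathcal D$ and posts a scheme for a fresh game $G\sim\mathcal D$.

### 4.1 A maximal inequality for product spaces

Let $X=(X_1,\dots,X_M)$ have independent coordinates, each with finitely many values, all of positive probability. For a non-negative function $g$ of $X$, define
$$\mathcal M_kg=\max_{|S|\le k}\mathbb E[g\mid X_S].$$
The maximum is pointwise, so the set $S$ is chosen after $X$ is seen.

**Theorem 4.1.** *For $p>1$ let $\beta_p=1-(1-1/p)^{p-1}$. Then*
$$\mathbb E[(\mathcal M_kg)^p]\le\beta_p^{-k}\,\mathbb E[g^p].$$
*Moreover, $\beta_p^{-1}\le\gamma e^{1/p}$ for $p\ge2$.*

Write $\beta=\beta_p$ and $\theta=1/(p-1)$, so that $(1-\beta)^{-\theta}=1+\theta$. For an assignment $x$, let $\tilde x$ be the random partial assignment that keeps each coordinate independently with probability $\beta$. The other coordinates are erased, and written $\bot$.

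**Lemma 4.2.** *Let $h\ge0$ be a function of partial assignments that never decreases when a coordinate is erased, with $\mathbb E[h(X)]>0$. Let $U(x)=\mathbb E[h(\tilde x)]$. Then $U>0$ and*
$$\mathbb E[U(X)^{-\theta}]\le(\mathbb E[h(X)])^{-\theta}.$$

*Proof.* Define $U_t(x_1,\dots,x_t)=\mathbb E[h(\tilde x_1,\dots,\tilde x_t,X_{t+1},\dots,X_M)]$. Then $U_0=\mathbb E[h(X)]$ and $U_M=U$. Considering the event that all $t$ coordinates are erased shows that $U_t\ge(1-\beta)^tU_0>0$.

Fix $x_1,\dots,x_{t-1}$, and let $\psi(y)=\mathbb E[h(\tilde x_1,\dots,\tilde x_{t-1},y,X_{t+1},\dots,X_M)]$. Put $D=1-\psi(X_t)/\psi(\bot)$, which lies in $[0,1]$. Then
$$U_t(x_1,\dots,x_{t-1},X_t)=\psi(\bot)(1-\beta D),\qquad U_{t-1}=\psi(\bot)(1-\mathbb E D).$$
The convex function $D\mapsto(1-\beta D)^{-\theta}$ agrees with $1+\theta D$ at $0$ and $1$. Hence
$$\mathbb E[(1-\beta D)^{-\theta}]\le1+\theta\,\mathbb ED\le(1-\mathbb ED)^{-\theta}.$$
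So averaging $U_t^{-\theta}$ over $X_t$ gives at most $U_{t-1}^{-\theta}$. The lemma follows by induction on $t$. ∎

*Proof of Theorem 4.1.* A *pattern* $\alpha$ is an assignment of values to at most $k$ coordinates. Let $v_\alpha=\mathbb E[g\mid\alpha\subseteq X]$, and fix an order of the patterns in which $v_\alpha$ is nonincreasing. For a partial assignment $y$, let $\mathrm{first}(y)$ be the first pattern contained in $y$. It exists because the empty pattern is allowed. With $w_\alpha=\Pr[\mathrm{first}(X)=\alpha\mid\alpha\subseteq X]$, we have
$$\mathbb E[(\mathcal M_kg)^p]=\sum_\alpha\Pr[\alpha\subseteq X]\,w_\alpha v_\alpha^p. \tag{2}$$

From now on consider only patterns with $w_\alpha>0$. For a partial assignment $y$ of the coordinates outside $\alpha$, let $h_\alpha(y)$ indicate that $\mathrm{first}(\alpha\cup y)=\alpha$. Erasing a coordinate of $y$ only removes competing patterns. So Lemma 4.2 applies to these coordinates, and the resulting function $U_\alpha$ satisfies $\mathbb E[U_\alpha^{-\theta}\mid\alpha\subseteq X]\le w_\alpha^{-\theta}$. Hölder's inequality, applied to $g=(gU_\alpha^{1/p})\,U_\alpha^{-1/p}$, gives
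$$v_\alpha^p\le\mathbb E[g^pU_\alpha\mid\alpha\subseteq X]\cdot\mathbb E[U_\alpha^{-\theta}\mid\alpha\subseteq X]^{1/\theta}\le\frac{\mathbb E[g^pU_\alpha\mid\alpha\subseteq X]}{w_\alpha}.$$
Thus (2) is at most $\mathbb E\big[g^p\sum_{\alpha\subseteq X}U_\alpha(X)\big]$.

For $\alpha\subseteq x$ we have $\Pr[\mathrm{first}(\tilde x)=\alpha]=\beta^{|\alpha|}U_\alpha(x)$. These events are disjoint, so $\sum_{\alpha\subseteq x}U_\alpha(x)\le\beta^{-k}$. This proves the inequality.

Finally let $p\ge2$ and $a=e^{1/p}$, so that $1<a\le\sqrt e<e-1$. Then $\beta_p\ge1-a/e$, and
$$a(1-a/e)-(1-1/e)=(a-1)\big(1-(a+1)/e\big)\ge0.$$
Hence $a\beta_p\ge1/\gamma$. ∎

### 4.2 Competing with the optimum for product distributions

**A stable covering procedure.** We use the algorithm of Bar-Yehuda and Even [BE81]. Round each positive cost $c_j$ down to a power of two $\hat c_j$, leave zero costs unchanged, and give action $j$ the *residual* $\hat c_j$. Scan the present agents in order of index. If $A_i$ contains an open action, put $y_i=0$. Otherwise, open the action in $A_i$ of least residual, breaking ties by index. Let $y_i$ be that residual, and subtract $y_i$ from the residual of every action in $A_i$.

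Let $\mathcal O(G)$ be the set of opened actions, and let $a_i(G)$ be the earliest opened action in $A_i$.

**Lemma 4.3.** *We have $\sum_{j\in\mathcal O(G)}c_j\le2f\cdot\mathsf{OPT}(G)$. Moreover, $a_i(G)$ does not change if the costs of actions in $A_i\setminus\{a_i(G)\}$ are raised.*

*Proof.* Residuals stay non-negative, so $\sum_{i:\,j\in A_i}y_i\le\hat c_j$, with equality for opened $j$. Summing over the actions of an optimal solution gives $\sum_iy_i\le\mathsf{OPT}(G)$. Summing over $\mathcal O(G)$ gives $\sum_{j\in\mathcal O(G)}\hat c_j\le f\sum_iy_i$. The first claim follows from $c_j\le2\hat c_j$.

Up to and including the step that opens $a_i(G)$, no other action of $A_i$ is selected. Raising the residuals of unselected actions changes neither the selections nor the values $y$. By induction, the two runs agree through that step. ∎

**The learning algorithm.** Let $b=\lceil\log_2n\rceil+1$, draw $N=fb$ samples, and use the bit-length scale. To build the list for $(i,A)$, start with the empty list. Repeat the following until some action occurs $\ell(H)$ times.

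1. For $j\in A$, let $\tau_j$ be one more than the number of occurrences of $j$ so far.
2. In a copy of each sample, replace the menu of agent $i$ by $A$, and the cost of each $j\in A$ by $2^{\tau_j-1}$. The sample votes for the action $a_i$ of this modified game.
3. Append an action with the most votes, breaking ties by index.

There are at most $f\ell(H)$ rounds. So each list is computed, when it is needed, in time polynomial in $n$, $m$ and $\log H$.

The analysis charges action by action. We show that the agents use an action at most a constant times as often as the covering procedure opens it.

**Theorem 4.4.** *Let $\mathcal D$ be a product distribution in which every possible menu has at most $f$ actions, at most $d$ of which have non-constant cost. Put $k=\min\{f,d+1\}$ and*
$$\rho(f,k)=65f^3\,\gamma^k\,e^{2\sqrt{k\ln(2ef)}}.$$
*The scheme $\hat{\mathbb S}$ learned from $f(\lceil\log_2n\rceil+1)$ samples satisfies*
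$$\mathbb E_{\mathrm{samples}}\big[L_{\mathcal D}(\hat{\mathbb S})\big]\le\rho(f,k)\,\mathbb E[\mathsf{OPT}].$$
*For every draw of the samples, all agents have non-negative expected Value of Information.*

*Proof.* The last claim is part of Lemma 2.1. By that lemma, it remains to bound the cost when every agent picks an action of least position.

*Step 1: every choice is backed by $b$ samples.* Let $V_i=(A_i,(c_h)_{h\in A_i})$ be the *view* of agent $i$ in the fresh game $G$. Let $G^{t,i}$ be the sample $G^t$ with the menu of $i$ and the costs on that menu copied from $V_i$.

Suppose agent $i$ picks $j$ with $c_j>0$, and let $z$ be its position. Let $\tau$ be the vector used when the $z$-th entry of the list was appended. That entry is the $\ell(c_j)$-th occurrence of $j$, so $\ell(c_j)=\tau_j$. Every other $h\in A_i$ has position greater than $z$, so $\ell(c_h)\ge\tau_h$.

At least $N/f=b$ samples voted for $j$ in that round. After rounding, $G^{t,i}$ differs from the modified sample only by higher costs on $A_i\setminus\{j\}$. By Lemma 4.3,
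$$j\in\mathcal O(G^{t,i})\quad\text{for at least $b$ values of $t$.} \tag{3}$$

*Step 2: unlikely actions rarely win.* Fix $j$, and let $g$ indicate that $j\in\mathcal O(G)$. Put $P_i=\mathbb E[g\mid V_i]$ if $j\in A_i$, and $P_i=0$ otherwise. Let $\lambda=1/(2ef)$.

Given $G$, the games $G^{1,i},\dots,G^{N,i}$ are independent. Since $\mathcal D$ is a product distribution, each has law $\mathcal D$ conditioned on the view $V_i$. So if $j\in A_i$ and $P_i<\lambda$, then (3) has conditional probability at most
$$\binom{fb}{b}P_i^b\le(efP_i)^b\le efP_i\,2^{-(b-1)}\le\frac{ef}{n}P_i.$$
Consequently, whenever $c_j>0$,
$$\Pr[j\text{ is used}\mid G]\le\mathbb 1\big[\max_iP_i\ge\lambda\big]+\frac{ef}{n}\sum_iP_i. \tag{4}$$

*Step 3: all agents at once.* Condition on a positive value of $c_j$. If $j\in A_i$, then $V_i$ includes $c_j$. Hence $\mathbb E[P_i\mid c_j]=\mathbb E[g\,\mathbb 1[j\in A_i]\mid c_j]\le\mathbb E[g\mid c_j]$.

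The remaining costs and menus are still independent. Besides $c_j$, a view with $j\in A_i$ fixes the menu $A_i$ and at most $\min\{f-1,d\}$ non-constant costs. These are at most $k$ coordinates, so $\max_iP_i\le\mathcal M_kg$ in the conditioned space. Since $g^p=g$, Markov's inequality and Theorem 4.1 give, for $p\ge2$,
$$\Pr\big[\max_iP_i\ge\lambda\ \big|\ c_j\big]\le\lambda^{-p}\gamma^ke^{k/p}\,\mathbb E[g\mid c_j].$$
Take $p=2+\sqrt{k/\ln(2ef)}$. The coefficient is then at most $K=(2ef)^2\gamma^ke^{2\sqrt{k\ln(2ef)}}$. By (4),
$$\Pr[j\text{ is used}\mid c_j]\le(K+ef)\Pr[j\in\mathcal O(G)\mid c_j].$$

Multiply by $c_j$, take expectations and sum over $j$. By Lemma 4.3, the expected social cost is at most $2f(K+ef)\,\mathbb E[\mathsf{OPT}]$. Finally, $2f(K+ef)\le\rho(f,k)$ because $8e^2+2e<65$. ∎

Theorems 3.1 and 4.4 together show that the best Price of Anarchy that can be guaranteed over all product distributions and environments is $\gamma^{f+o(f)}$. They also show that, for any fixed $p$, the factor $\beta_p^{-k}$ in Theorem 4.1 cannot be replaced by $O(C^k)$ with $C<\gamma$.

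**Component maintenance games.** In the maintenance game of [LBBP21, BPS24], component $j$ has a state $x_j\in\{0,1\}$ and an owner who can repair it at cost $C_j$. Every owner also pays $1$ if the system fails. A *cut set* is a set of components whose joint failure brings the system down.

**Corollary 4.5.** *Consider a non-constant monotone system on $m\ge2$ components, given by its minimal cut sets, each of size at most $f$. Suppose the pairs $(x_j,C_j)\in\{0,1\}\times\{1,\dots,H\}$ are independent and are publicly inspected. From $O(f^2\log m)$ samples, one can compute in polynomial time a subsidy scheme with the following properties.*

1. *The offer to owner $j$ depends only on components that share a minimal cut set with $j$.*
2. *The Nash equilibrium is unique, and the system functions in it.*
3. *In expectation over the samples and the game, the repair bill is at most $\rho(f,f)$ times the expected cost of a cheapest repair that makes the system function.*

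*Proof.* Apply Theorem 4.4 with the components as actions of cost $C_j(1-x_j)$ and the minimal cut sets as menus. There are at most $m^f$ menus. Select $j$ if some list picks it at positive cost, and offer its owner $C_j+\eta$ for a repair.

By monotonicity, repair is strictly dominant for selected owners. After their repairs, every minimal cut set contains a working component, so the system functions. All other owners then strictly prefer to do nothing. The repair bill equals the social cost bounded in Theorem 4.4. ∎

### 4.3 Efficient learning for arbitrary distributions

By Proposition 3.2, no scheme is within a constant factor of the optimum for all correlated distributions. We therefore use the kind of benchmark adopted in [BPS24], namely the best scheme in the class.

The idea is to build each list greedily, as in Rivest's algorithm for decision lists [Riv87]. When the construction gets stuck, it exhibits at most $f$ expenses, one of which every list scheme must incur. We then pay towards all of them equally, as in [BE81].

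**Theorem 4.6.** *Let $\mathcal D$ be any distribution in which at most $Q$ pairs $(i,A)$ with $A\ne\emptyset$ can occur, and let $\epsilon,\delta\in(0,1)$. From*
$$N=O\!\left(\frac{f^2m^2H^2}{\epsilon^2}\Big(QfH\log f+\log\frac1\delta\Big)\right)$$
*samples, in time polynomial in $N,n,m,H$, one can compute a copay scheme $\hat{\mathbb S}$ such that, with probability at least $1-\delta$,*
$$L_{\mathcal D}(\hat{\mathbb S})\le f\cdot\inf_{\text{copay }\mathbb S}L_{\mathcal D}(\mathbb S)+\epsilon.$$

If each agent has one fixed menu whenever it is present, then $Q\le n$.

*Proof.* Use the identity scale.

*Lists suffice.* Given a copay scheme and a pair $(i,A)$, sort the pairs $(j,x)\in A\times\{1,\dots,H\}$ lexicographically by $(\pi_{i,A,j}(x),x,j)$. Write down their first entries. By monotonicity, $(j,x)$ becomes the $x$-th occurrence of $j$. An action of least position therefore has least original copay. By Lemma 2.1, the list scheme has no larger loss.

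Only the first $fH$ entries of a list affect the agent's choice. So list schemes induce at most $f^{fHQ}$ social cost functions on the support of $\mathcal D$, each with values in $[0,mH]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their sample means are within $\epsilon/(f+1)$ of their expectations. It remains to minimize the total sample cost to within a factor $f$.

*The algorithm.* Give each pair $(t,j)$ of a sample and an action the residual $c^t_j$. Call the pair *paid* once its residual is zero. Treat the pairs $(i,A)$ that occur in the samples one after another, without resetting the residuals.

For the current pair, let $R$ be the set of samples in which agent $i$ has menu $A$ and all costs on $A$ are positive. While $R\ne\emptyset$, compute for each $j\in A$
$$\tau_j=\min_{t\in R}c_j^t,\qquad R_j=\{t\in R:c^t_j=\tau_j\},$$
and take one of two steps.

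- **Extend.** If for some $j$ all pairs $(t,j)$ with $t\in R_j$ are paid, append $j$ until it occurs $\tau_j$ times. Remove $R_j$ from $R$.
- **Pay.** Otherwise, choose for each $j\in A$ an unpaid pair $(t_j,j)$ with $t_j\in R_j$. Let $y$ be the least residual among these pairs, and subtract $y$ from each of them.

Finally, complete all lists arbitrarily. Each step removes a sample from $R$ or creates a paid pair, so the running time is polynomial. Let $Y$ be the sum of $y$ over all Pay steps.

*Our total sample cost is at most $fY$.* Suppose sample $t$ leaves $R$ in an Extend step for $j$. It survived all earlier Extend steps for this list. So before this step, each $h\in A$ occurred fewer than $c^t_h$ times. During the step, $j$ reaches $c^t_j$ occurrences. Hence the agent picks $j$ in sample $t$, and $(t,j)$ is paid.

The total sample cost is therefore at most the total original cost of the paid pairs. This is at most $fY$, since a Pay step subtracts at most $fy$ in all.

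*Every list scheme has total sample cost at least $Y$.* Fix a list scheme and a Pay step. Facing the costs $(\tau_j)_{j\in A}$, agent $i$ would pick some action $j$. In sample $t_j$, action $j$ still costs $\tau_j$, and every other $h\in A$ costs at least $\tau_h$. So the agent picks $j$ there too.

Thus the scheme uses at least one of the pairs chosen in each Pay step. The total amount subtracted from a pair is at most its cost, so the scheme costs at least $Y$. ∎

**Remark 2.** The factor $f$ is close to the computational limit. If $\mathcal D$ is a single game, the best copay scheme has loss $\mathsf{OPT}$. The problem therefore contains vertex cover in $f$-uniform hypergraphs. For fixed $f\ge3$, that problem is NP-hard to approximate within any constant factor below $f-1$ [DGKR05]. For fixed $f\ge2$, it is Unique-Games-hard within any constant factor below $f$ [KR08].

## 5 Discussion

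For cost-sharing games with independent costs and independent menus of bounded size, one subsidy scheme meets three goals at once. It is learned efficiently from logarithmically many games, all its equilibria are within a constant factor of the optimum in expectation, and no agent expects to lose from an inspection.

The result has limits. The factor is exponential in the number of uncertain options, and we have not optimized its lower-order terms. Theorem 3.1 shows that the exponential is necessary if inspections may stay private. It does not constrain schemes that rely on public costs and couple the agents' payments. Our planner also pays nearly the whole bill, which Remark 1 shows to be necessary only in some games. It would be interesting to adapt the outlay to the instance, to handle actions that are bundles of resources, and to decide whether the number of samples can be made independent of $n$.

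## Appendix

## A Proof from Section 2.1

*Proof of Proposition 2.2.* Let $n\ge\max\{8,f+1\}$, and put $M=\lfloor n/2\rfloor$ and $x=M^{-1/f}$. Every agent has the menu $[f]$. The costs are i.i.d. on $\{1,M,M^2,M^3\}$, with $\Pr[c_j\ge M^a]=x^a$ for $a=0,1,2,3$. Then
$$\mathbb E[\mathsf{OPT}]=\mathbb E\big[\min_jc_j\big]\le\sum_{a=0}^3M^ax^{af}=4.$$

Fix $\sigma$, and assume by symmetry that $\sigma_1$ is its largest entry. For $a\in\{0,2\}$, let $F_a$ be the event that $c_1=M^{a+1}$ and all other costs equal $M^a$. Then $\Pr[F_a]\ge(1-x)^fM^{-a-1/f}$. We show that on one of these two events, some pure equilibrium uses action $1$. The expected cost of the worst equilibrium is then at least $(1-x)^fM^{1-1/f}$, which is $\Omega(n^{1-1/f})$ for fixed $f$.

*Case 1: $\sigma_j\le M^2/2$ for all $j\ne1$.* On $F_2$, let all agents pick action $1$. Each pays at most $M^3/n\le M^2/2$. A deviation to $j$ costs $M^2-\sigma_j\ge M^2/2$. So this joint action is an equilibrium, with or without a cap.

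*Case 2: otherwise.* Now $\sigma_1>M^2/2\ge2M$. Consider the event $F_0$. If subsidies are capped at the cost, then all agents can pick action $1$ and pay zero, which is an equilibrium.

Suppose there is no cap. In any joint action that avoids action $1$, some action $j$ has at least two users. Each of them pays $(1-\sigma_j)/n_j(s)\ge-\sigma_1/2$. Moving to action $1$ costs $M-\sigma_1<-\sigma_1/2$. So every pure equilibrium uses action $1$. A pure equilibrium exists because the subsidized game is a congestion game [Ros73]. ∎
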